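# The Memory Cost of Nearest Neighbor Sparse Graphs: Tight Bounds for Exact, Frobenius and Spectral Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to absolute constant factors, how many bits are needed to store a $t$ nearest neighbor graph. Consider $m$ points in $\mathbb R^d$ with doubling dimension $\delta$. Apart from the cost of cluster labels, the answer for large $m$ is $\min(d,t^*)\,(\delta+\log\max(d,t^*))$ bits per point. Here $t^*=t$ for exact storage, $t^*=\min(t,d/\varepsilon^2)$ for relative Frobenius error $\varepsilon$, and $t^*=\min(t,1/\varepsilon^2)$ for spectral error $\varepsilon$. First, we give a multiscale graph partition that locates the edges with only $O(m)$ bits of side information. Second, we show that a linear-size spectral sparsifier can be written with $O(\delta+\log d)$ bits per edge, weights included, in place of the $\log m$ that general graphs require. Third, we construct datasets that give matching lower bounds. No assumption is made on the distribution or the spread of the data.

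**Index Terms**—Nearest neighbor graph, graph compression, spectral sparsification, doubling dimension, space lower bound

## 1 Introduction

Spectral clustering, manifold learning and vector search all keep a neighborhood graph in memory, and on large datasets this graph is a major cost. Its most common form is the following.

**Definition 1.** *A dataset is a set $X$ of $m$ points in $\mathbb R^d$ in which no point is equally far from its $t$th and $(t+1)$th nearest neighbors. Its $t$-NN graph $G$ has an edge from each point to each of its $t$ nearest neighbors. The dataset has doubling dimension at most $\delta$ if every subset can be covered by $\lambda=2^\delta$ subsets of at most half its diameter.*

Shao, Wu and Fu [1] asked whether this graph, although already sparse, can be stored in less memory and remain useful. Their method reorders the points by cluster and approximates the diagonal and off-diagonal blocks separately. They also observed that clustering tolerates a fairly large Frobenius error. Their work leaves open how much memory is actually necessary, and how this depends on the error criterion.

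To make the question precise, let $\Lambda$ be the 0-1 adjacency matrix of $G$. Let $L=\sum_{e\in G}w_eb_eb_e^\top$ be the Laplacian of the symmetrized graph, where $b_{(i,j)}$ is the difference of the $i$th and $j$th basis vectors. We take $w_e=1$ unless weights are mentioned.

**Definition 2.** *A storage scheme maps each dataset to a bit string, from which a decoder outputs a matrix. The scheme is*

- *exact if the output is $\Lambda$;*
- *$\varepsilon$-Frobenius if the output satisfies $\|\hat\Lambda-\Lambda\|_F\le\varepsilon\|\Lambda\|_F$;*
- *$\varepsilon$-spectral if the output satisfies $(1-\varepsilon)L\preceq\hat L\preceq(1+\varepsilon)L$.*

*In the fixed-order model the nodes keep their input numbering. In the free-order model the encoder may renumber them, as in [1]. Both sides know $m,t,d,\delta,\varepsilon$.*

One formula covers all three criteria. With logarithms to base 2, put

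$$t^*=\begin{cases}t&\text{exact},\\ \min(t,d/\varepsilon^2)&\text{Frobenius},\\ \min(t,1/\varepsilon^2)&\text{spectral},\end{cases}$$

$$s=\min(d,t^*),\qquad \kappa=\min(m/t,\ d2^\delta),\qquad R=s\log\frac{\kappa t^*}{s}.\tag{1}$$

Once $m\ge td2^\delta$, this equals $\min(d,t^*)(\delta+\log\max(d,t^*))$ and no longer depends on $m$. Our contributions are as follows.

- *First*, $O(R)$ bits per point suffice in free order, and $O(R+\log(m/t))$ suffice in fixed order. In fixed dimension, exact storage in free order therefore costs $O(\log t)$ bits per point, a vanishing fraction of a bit per edge.
- *Second*, we give a polynomial-time method that writes a spectral sparsifier with $O(m/\varepsilon^2)$ edges in $O(m\varepsilon^{-2}\log\kappa)$ bits, using shared randomness. It also shows that *every* graph of minimum degree $t$ has a spectral sketch of $O(m\varepsilon^{-2}\log(2m/t))$ bits.
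- *Finally*, we prove that the fixed-order bound is optimal for all three criteria, simultaneously in all five parameters. The free-order bound is optimal for exact storage, and for spectral storage unless $t$ is exponentially large in $R$.

Theorem 1 gives the precise statement.

## 2 Related Work

Clustered low-rank methods [1], [2], [3] use block structure to save memory. Recent systems compress the neighbor lists of search indexes losslessly [4], [5], [6]. These works design particular representations, whereas we determine the optimum over all representations.

Nearest neighbor graphs have small separators [7]. Encodings of separable graphs [8], [9] therefore use $O(m)$ bits for fixed $t$ and $d$, but they do not determine the dependence on $t$, $d$ or $\delta$. Warren's theorem [10] gives $O(d\log m)$ bits per point. Counting lower bounds for related geometric graph classes appear in [11], [12].

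Spectral sparsifiers [13] give sketches of $O(\varepsilon^{-2}\log m)$ bits per point. Improving on [14], Carlson, Kolla, Srivastava and Trevisan [15] showed that this is optimal for general graphs when $\varepsilon=\omega(m^{-1/4})$. We show exactly how far nearest neighbor graphs fall below this bound. Our spectral lower bound adapts their idea that spectrally close graphs share many edges.

Several of our tools are borrowed. The partition uses net trees [16], the quadtree encoding of a matrix [17], and the notion of low density [18]. The sampler is a variant of Lee and Sun's randomized form [19] of the barrier method [13], with a weighted potential in the spirit of [20]. Its samples are transmitted by the Poisson representation of Li and El Gamal [21]. The new point there is that the decrease of the barrier potential pays for the information in the samples. Lemma 2 uses a resistance inequality from [22] as in [23], and Lemma 5 uses Dudley's sampling argument [24].

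## 3 Framework

We first partition the graph, then turn the partition into a prior distribution on edges, and finally encode edges relative to that prior. Throughout, $c$, $C$ and all implied constants are absolute. Table 1 lists the main variables.

TABLE 1. Notations and Descriptions

| Variable | Description |
|---|---|
| $m,\ t$ | Numbers of points and neighbors |
| $d,\ \delta,\ \lambda$ | Ambient dimension, doubling dimension, $2^\delta$ |
| $r_x$ | Distance from $x$ to its $t$th nearest neighbor |
| $\sigma$ | Density bound $Ctd^2\lambda^6$, with $C$ sufficiently large |
| $q,\ \Gamma$ | Edge prior and its quality |
| $\ell_e$ | Leverage $w_eb_e^\top L^+b_e$ of edge $e$ |

### 3.1 Graph Partition and Representation

Let $N_i=X$ for all sufficiently negative integers $i$. For larger $i$, let $N_i$ be a maximal subset of $N_{i-1}$ with pairwise distances greater than $2^i$. Give each point of $N_{i-1}$ its nearest point of $N_i$ as a parent. A *level-$i$ cell* is the set of descendants of a point of $N_i$. It lies within $2^{i+1}$ of that point, its center. List $X$ in depth-first order, so that every cell is consecutive.

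Let $k_0$ be the least power of two with $k_0\ge\sigma$. Put $k_j=2^jk_0$, stopping at the first $j$ with $k_j\ge m$. At *scale* $j$, cut the list into intervals of length $k_j$, the last possibly shorter.

For an interval $S$, let $\rho_S=2^{i+2}$, where $i$ is the least level at which $S$ lies in one cell. Set $\rho_S=0$ if $S$ is a singleton. In both cases $\operatorname{diam}S\le\rho_S$.

**Definition 3.** *Intervals $S,S'$ of one scale are linked if $\operatorname{dist}(S,S')\le\min(\rho_S,\rho_{S'})$. Let $H_j$ be the union of the blocks $S\times S'$ over linked pairs at scale $j$. The intra-graph at scale $j$ is $G\cap H_j$, and the inter-graph is $G\setminus H_j$.*

At the last scale, $H_j$ contains all pairs.

### 3.2 Edge Prior

The prior $q$ is the mixture of the uniform distributions on the sets $H_j$, with weights proportional to $2^{-j}$. Its quality is measured as follows.

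**Definition 4.** *For any positive probability distribution $q$ on ordered pairs of nodes, put $a_e=\max\{1,\ 1/(mtq_e)\}$. An edge set $F$ is $\Gamma$-compatible with $q$ if*

$$\sum_{e\in F}a_e^{1/4}\le\Gamma mt.$$

### 3.3 Coded Spectral Approximation

Algorithm 1 approximates the Laplacian $L_F$ of a subset $F\subseteq G$, with error measured against $L$. It takes a budget $\tau\in[1,m]$ with $\sum_{e\in F}\ell_e\le\tau$. Define

$$v_e=\sqrt{w_e}\,L^{+/2}b_e,\qquad A=\sum_{e\in F}v_ev_e^\top\preceq I,$$

$$T=\lceil32\tau/\varepsilon^2\rceil,\qquad\theta=1/T,\qquad u_j=\varepsilon(1+3j\theta).$$

The algorithm maintains an error matrix $M_j$, starting from $M_0=0$, with potential

$$\Phi_j=\operatorname{tr}A\big[(u_jI-M_j)^{-1}+(u_jI+M_j)^{-1}\big].$$

Let $q'$ give mass $1/2$ to an idle symbol $\bot$ and mass $q_e/2$ to each pair $e$. In each round the encoder and decoder share a fresh i.i.d. sequence $f_1,f_2,\dots$ drawn from $q'$. The underlying random bits do not depend on the data.

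**Algorithm 1. Coded Sparsification**

**Input:** $G$, $F$, $q$, $\tau$, and $\varepsilon\in(0,1/2]$.
**Output:** A bit string describing a reweighted subset of $F$.

For $j=1,\dots,T$:

1. If $\Phi_{j-1}>8\tau/\varepsilon$, stop and report failure.
2. Set $U=u_jI-M_{j-1}$, $V=u_jI+M_{j-1}$ and $P=U^{-1}+V^{-1}$.
3. For $e\in F$, choose $p_e\in[\theta v_e^\top Pv_e/\varepsilon,\ 2\theta v_e^\top Pv_e/\varepsilon)$ such that $\theta w_e/p_e$ is an integer power of two. Give the remaining probability to $\bot$.
4. Privately draw the arrival times $z_1<z_2<\cdots$ of a unit-rate Poisson process. Let $N$ minimize the score $z_Nq'_{f_N}/p_{f_N}$, and put $e=f_N$.
5. Write $N$. If $e\ne\bot$, also write the integer $h=\log(\theta w_e/p_e)-\lfloor\log(\theta mt)\rfloor$. Use prefix codes of logarithmic length.
6. Set $M_j=M_{j-1}+Y-\theta A$, where $Y=\theta v_ev_e^\top/p_e$, or $Y=0$ if $e=\bot$.

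The decoder knows $q$ and $T$. It looks up each edge $f_N$ and recovers its new weight $\theta w_e/p_e$ from $h$. Let $\hat L_F$ be the Laplacian of these weighted edges.

## 4 Theoretical Analysis

Every subset of $\mathbb R^d$ has doubling dimension at most $4d$, so we may assume $\delta\le4d$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $t$, $\delta$, $m/t$ and $1/\varepsilon$ be at least $C_0$, let $\delta\le4d$, and let $R$ be given by Eq. (1). Consider the least worst-case number of bits used by a deterministic scheme for datasets in $\mathbb R^d$ of doubling dimension at most $\delta$.*

*(a) In fixed order, it is $\Theta\big(mR+m\log(m/t)\big)$ for each of the three criteria.*

*(b) In free order, it is $O(mR)$ for each criterion. It is $\Theta(mR)$ for the exact criterion, and for the spectral criterion whenever $R\ge C_0\log t$.*

This section proves the upper bounds, and Section 5 proves the lower bounds.

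### 4.1 Bounds for Intra- and Inter-Graphs

**Theorem 2.** *The $t$-NN graph is $\kappa^{O(1)}$-compatible with the prior of Section 3.2. This prior can be stored in $O(m)$ bits in free order, and in $O(m\log(2m/t))$ bits in fixed order.*

**Proof.** We first show that few large neighbor balls can reach one small region.

**Lemma 1.** *For $z\in\mathbb R^d$ and $\rho\ge0$, at most $\sigma$ points $x\in X$ satisfy both $r_x>\rho$ and $\|x-z\|\le r_x+\rho$.*

*Proof.* Take $z=0$ and call these points active. An active point has $r_x>\|x\|/2$. A subset of $X$ that contains $x$ and has diameter less than $r_x$ has at most $t$ points.

By doubling, the ball $\|x\|\le\rho$ therefore contains at most $\lambda t$ active points, and each shell $b\le\|x\|\le2b$ contains at most $\lambda^3t$. Hence $O(\lambda^3t\log 2d)$ active points have norm at most $16d\rho$.

Let $n$ be the number of other active points. For two of them, let $\gamma_{xy}$ be the cosine of their angle. The matrix $(\gamma_{xy})$ is positive semidefinite, with trace $n$ and rank at most $d$. Thus $\sum\gamma_{xy}\ge0$ and $\sum\gamma_{xy}^2\ge n^2/d$. Since $\gamma+\gamma^2\le2\max(\gamma,0)$ on $[-1,1]$, we get $\sum\max(\gamma_{xy},0)\ge n^2/(2d)$. So at least $n^2/(4d)$ ordered pairs have $\gamma_{xy}\ge1/(4d)$.

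By the shell bound, $O(n\lambda^3t\log2d)$ of these pairs have norms within a factor $8d$ of each other. For any other such pair, with $\|y\|<\|x\|/(8d)$, we have

$$\|x-y\|\le\|x\|-\gamma_{xy}\|y\|+\frac{\|y\|^2}{2\|x\|}\le\|x\|-\frac{3\|y\|}{16d}<\|x\|-\rho\le r_x.$$

Then $y$ is a neighbor of $x$, so there are at most $2nt$ such ordered pairs. It follows that $n=O(\lambda^3td\log2d)$. □

If $k_0\ge m$, then $q$ is uniform and $a_e=m/t\le k_0/t=(d\lambda)^{O(1)}$, which proves the theorem. Assume from now on that $k_0<m$. Then $\kappa=d\lambda$, and scale $j$ has at most $2m/k_j$ intervals.

*Size of the intra-graph blocks.* A singleton interval is linked only to itself. Fix an interval $S$ with $\rho_S=2^{i+2}$ and a point $z\in S$.

An interval $S'$ linked to $S$ has a point within $2\rho_S$ of $z$. It therefore meets a level-$(i-1)$ cell whose center is within $9\rho_S/4$ of $z$. Such centers are more than $\rho_S/8$ apart, so there are at most $\lambda^6$ of them.

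If $\rho_{S'}\ge\rho_S$, then $S'$ is not contained in that cell, so it contains the cell's first or last point. Hence there are at most $2\lambda^6$ such intervals $S'$. Scale $j$ thus has at most $8\lambda^6m/k_j$ ordered linked pairs, and

$$|H_j|\le8\lambda^6mk_j.\tag{2}$$

*Size of the inter-graph.* Suppose the edge $(x,y)$ joins unlinked intervals. Let $S$ be the one with the smaller $\rho_S$, and let $z$ be its first point. Then $r_x\ge\|x-y\|>\rho_S$ and $\|x-z\|\le r_x+\rho_S$. Applying Lemma 1 to each interval gives

$$|G\setminus H_j|\le t\sigma\cdot2m/k_j\le2^{1-j}mt.\tag{3}$$

*Compatibility.* By Eq. (3), at most $2^{2-j}mt$ edges first belong to the intra-graph at scale $j$. Each has $q_e\ge2^{-j-1}/|H_j|$, so $a_e\le16\lambda^6(k_0/t)4^j$ by Eq. (2). Therefore

$$\sum_{e\in G}a_e^{1/4}\le\kappa^{O(1)}mt\sum_j2^{-j/2}=\kappa^{O(1)}mt.$$

*Storage.* The parents of linked intervals are linked, because enlarging intervals cannot increase their distance or decrease $\rho$. Going down from the last scale, four bits per linked pair say which child pairs are linked. The total is $O(\sum_j\lambda^6m/k_j)=O(m)$ bits. In fixed order, we also record the scale-0 interval of each node. □

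**Remarks.** The usual in-degree bound for $t$-NN graphs is exponential in $d$ [7]. Lemma 1 is exponential only in $\delta$, which is why $\log\kappa\le\delta+\log d$.

### 4.2 Error Bound and Code Length of the Sparsifier

The next theorem uses no geometry.

**Theorem 3.** *Let $G$ be any simple directed graph on $m$ nodes with out-degrees at least $t$ and weights in $[1/\omega,1]$. Suppose $G$ is $\Gamma$-compatible with $q$. With probability at least $1/2$, Algorithm 1 finishes, writes*

$$O\Big(\frac{\tau}{\varepsilon^2}\log\frac{2\omega\Gamma m}{\tau}\Big)$$

*bits, and achieves $-4\varepsilon L\preceq\hat L_F-L_F\preceq4\varepsilon L$.*

**Proof.** We first show that the leverages are spread out.

**Lemma 2.** $\sum_{e\in G}\ell_e^2\le8\omega m/t$.

*Proof.* Let $D_i=L_{ii}$, so that $D_i\ge t/\omega$. For $e=(i,j)$, let $x$ have entries $1/(D_i+2)$ at $i$, $-1/(D_j+2)$ at $j$, and zero elsewhere. Since $|L_{ij}|\le2$, we have $x^\top Lx\le b_e^\top x$. The inequality $b_e^\top L^+b_e\ge2b_e^\top x-x^\top Lx$ now gives

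$$\ell_e\ge\ell'_e:=w_e\Big(\frac1{D_i+2}+\frac1{D_j+2}\Big).$$

We have $\sum\ell_e=\operatorname{rank}L\le m$ and $\sum\ell'_e=\sum_iD_i/(D_i+2)\ge m-2\omega m/t$. As $0\le\ell_e-\ell'_e\le1$, it follows that $\sum(\ell_e-\ell'_e)^2\le2\omega m/t$. Also $\sum\ell_e'^2\le2\sum_iD_i/(D_i+2)^2\le2\omega m/t$. The lemma follows from $\ell_e^2\le2(\ell_e-\ell_e')^2+2\ell_e'^2$. □

*The sampling step.* Condition on the earlier rounds. Step 4 selects $e$ with law $p$, and

$$\mathbb E[N\mid e]\le1+p_e/q'_e.\tag{4}$$

We recall the argument of [21]. The pairs (symbol, score) form a Poisson process with intensity $p\otimes\text{Lebesgue}$. So the winner has law $p$ and an independent exponential score $\zeta$ of mean 1. Given both, the other points form a restriction of the original process. The expected number of them arriving before the winner's time $\zeta p_e/q'_e$ is thus at most that time, which gives Eq. (4).

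Put $\pi_e=\ell_e/\tau$. The next lemma is the key step. It says that the adaptive distributions $p$ stay close to $\pi$ on average.

**Lemma 3.** *All rounds are well defined, and failure has probability at most $1/4$. Without failure, $\|M_T\|\le4\varepsilon$. Moreover, summing over the executed rounds,*

$$\mathbb E\sum_j\sum_{e\in F}\frac{p_e^2}{\pi_e}\le T.\tag{5}$$

*Proof.* Assume inductively that $u_{j-1}I\pm M_{j-1}\succ0$, and that round $j$ is executed. Then

$$\sum_ep_e\le2\theta\operatorname{tr}(AP)/\varepsilon\le2\theta\Phi_{j-1}/\varepsilon\le1/2,$$

so Step 3 is valid. Conditionally on the past, $\mathbb EY=\theta A$.

Let $\tilde Y=U^{-1/2}YU^{-1/2}$ and $Z=\tilde Y-\mathbb E\tilde Y$. Step 3 ensures $0\preceq\tilde Y\preceq\varepsilon I$. Hence $\|Z\|\le\varepsilon\le1/2$, and

$$\mathbb EZ^2\preceq\varepsilon\,\mathbb E\tilde Y\preceq\varepsilon\theta U^{-1}.$$

It follows that $u_jI-M_j=U^{1/2}(I-Z)U^{1/2}\succ0$. Using $(I-Z)^{-1}\preceq I+Z+2Z^2$, we obtain

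$$\mathbb E(u_jI-M_j)^{-1}\preceq U^{-1}+2\varepsilon\theta U^{-2}.$$

On the other hand,

$$(u_{j-1}I-M_{j-1})^{-1}=(U-3\varepsilon\theta I)^{-1}\succeq U^{-1}+3\varepsilon\theta U^{-2}.$$

The same argument applies to $V$ with the sign of $Z$ reversed. Since $P^2\preceq2(U^{-2}+V^{-2})$, taking traces against $A$ gives

$$\mathbb E[\Phi_j\mid\text{past}]\le\Phi_{j-1}-\tfrac12\varepsilon\theta\operatorname{tr}(AP^2).\tag{6}$$

So $\Phi_j$, frozen at failure, is a nonnegative supermartingale with $\Phi_0\le2\tau/\varepsilon$. It exceeds $8\tau/\varepsilon$ with probability at most $1/4$. Without failure, $\|M_T\|<u_T=4\varepsilon$.

Summing Eq. (6) gives $\mathbb E\sum_j\operatorname{tr}(AP^2)\le4\tau/(\varepsilon^2\theta)$. By the Cauchy–Schwarz inequality,

$$\sum_e\frac{p_e^2}{\pi_e}\le\frac{4\theta^2\tau}{\varepsilon^2}\sum_e\frac{(v_e^\top Pv_e)^2}{\|v_e\|^2}\le\frac{4\theta^2\tau}{\varepsilon^2}\operatorname{tr}(AP^2).$$

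The left side of Eq. (5) is therefore at most $16\theta\tau^2/\varepsilon^4\le T$. □

*Error.* We have $M_T=L^{+/2}(\hat L_F-L_F)L^{+/2}$, and every $b_e$ lies in the range of $L$. So Lemma 3 gives the error bound.

*Code length.* Write $\langle g\rangle=T^{-1}\mathbb E\sum_j\sum_{e\in F}p_eg$. This is integration against a measure of total mass at most 1. By Eq. (5) and the Cauchy–Schwarz inequality, any $g\ge0$ depending only on $e$ satisfies $\langle g\rangle\le(\sum_e\pi_eg_e^2)^{1/2}$.

Put $\Xi=8\omega m^2/\tau^2$, so that $mt\sum\pi_e^2\le\Xi$ by Lemma 2. Then

$$\langle p_e/\pi_e\rangle\le1,\qquad\langle(mt\pi_e)^{1/2}\rangle\le\Xi^{1/2},\qquad\Big\langle\frac1{mtp_e}\Big\rangle\le\frac{|F|}{mt}\le\Gamma,$$

$$\langle a_e^{1/16}\rangle\le\Big(\sum\pi_e^2\sum a_e^{1/4}\Big)^{1/4}\le(\Xi\Gamma)^{1/4}.$$

Now $p_e/q_e\le mtp_e\,a_e$ and $|h|\le1+\log\omega+|\log(mtp_e)|$. Also $mtp_e=(p_e/\pi_e)(mt\pi_e)$. By Eq. (4), an idle round costs $O(1)$ expected bits, and a round selecting $e$ costs

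$$O\Big(\log2\omega+\log^+\frac{p_e}{\pi_e}+\log^+(mt\pi_e)+\log^+\frac1{mtp_e}+\log a_e\Big).$$

Jensen's inequality and the four moment bounds give expected total length $O(T\log(\Xi\Gamma))$. The length exceeds four times its expectation with probability at most $1/4$. □

**Remarks.** Taking $F=G$ and $\tau=m$ has two consequences.

1. By Theorem 2, a weighted $t$-NN graph has an $\varepsilon$-spectral sparsifier with $O(m/\varepsilon^2)$ edges that is stored in $O(m\varepsilon^{-2}\log(2\omega\kappa))$ bits in free order. The locally scaled Gaussian weights $\exp(-\|x-y\|^2/2r_x^2)$ have $\omega<2$.
2. For any simple undirected graph of minimum degree at least $t$, take both orientations of each edge and the uniform prior. Then $\Gamma=(m/t)^{5/4}$ is valid, so $O(m\varepsilon^{-2}\log(2m/t))$ bits suffice in fixed order.

Lemma 6 below removes the shared randomness from the space bounds for unweighted graphs.

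### 4.3 Space Consumption

We now prove the upper bounds in Theorem 1. Store $q$ by Theorem 2. Let $\mathcal F$ be the family of all $t$-NN graphs of datasets in $\mathbb R^d$ that are $\Gamma$-compatible with $q$, where $\Gamma=\kappa^{O(1)}$. It suffices to encode a member of $\mathcal F$ in $O(mR)$ bits. We need three counting lemmas.

**Lemma 4.** *For $1\le f\le mt$, a $\Gamma$-compatible set of at most $f$ edges can be specified in $O(f\log(2\Gamma mt/f))$ bits.*

*Proof.* For a compatible set $F$ of size $n\ge1$, the AM–GM inequality gives $\prod_Fa_e\le(\Gamma mt/n)^{4n}$. Hence $\prod_Fq_e\ge(mt)^{-n}(\Gamma mt/n)^{-4n}$. The sum of $\prod_Fq_e$ over all sets of size $n$ is at most $1/n!$. So there are at most $(3\Gamma mt/n)^{5n}$ compatible sets of size $n$. This bound increases with $n\le mt$, and we sum it over $n\le f$. □

**Lemma 5.** *Let $0<\eta\le1$. Every subfamily of $\mathcal F$ contains a net of at most $2^{O(md\log(2\Gamma/\eta))}$ graphs such that each member differs from some net graph in at most $\eta mt$ edges.*

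*Proof.* Take a maximal collection whose pairwise symmetric differences exceed $\eta mt$, and let $W$ be its size.

Let $E_0$ consist of the pairs with $a_e\le(4\Gamma/\eta)^4$. Then $|E_0|\le(4\Gamma/\eta)^4mt$, and each graph has at most $\eta mt/4$ edges outside $E_0$. Any two chosen graphs thus differ on at least a fraction $\mu=(\eta/2)(\eta/4\Gamma)^4$ of $E_0$.

Put $v=m(d+1)$, and sample $n=\max\{v,\lceil2\mu^{-1}\ln W\rceil\}$ pairs from $E_0$. By a union bound, some sample distinguishes all $W$ graphs.

Whether $(i,j)$ is an edge is determined by the sign of $\|x_i-x_j\|^2-r_{x_i}^2$. This is a quadratic in the $v$ coordinates and radii. Warren's theorem [10], in the form given in [25], says that $n\ge v$ quadratics in $v$ real variables have at most $(16\mathrm e\,n/v)^v$ sign patterns, zeros included. So $y=(\ln W)/v$ satisfies $y\le\ln(16\mathrm e(1+2y/\mu))$, which forces $y=O(\log(2/\mu))$. □

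**Lemma 6.** *Suppose a finite family of graphs has a shared-randomness scheme that, on each member, uses at most $B$ bits and is $\varepsilon$-spectral with probability at least $1/4$. Then the family has at most $2^{B+3}$ representatives such that each member's Laplacian is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of a representative's.*

*Proof.* Take a maximal subfamily in which no two graphs have a common $\varepsilon$-spectral approximation. Some outcome of all the randomness succeeds on a quarter of this subfamily, and those graphs receive distinct strings. This bounds its size, and maximality gives the approximation. □

*Exact criterion.* If $d\ge t$, apply Lemma 4 with $f=mt$.

If $d<t$, apply Lemma 5 with $\eta=d/t$ and name a nearby net graph $G_0$. The sets $G\setminus G_0$ and $G_0\setminus G$ are compatible and have at most $md$ edges, so we list them by Lemma 4. The cost is $O(md\log(\kappa t/d))$.

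This also settles the other two criteria when $t^*=t$, so assume $t^*<t$.

*Frobenius criterion.* Here $t^*=d/\varepsilon^2$ and $\|\Lambda\|_F^2=mt$. Lemma 5 with $\eta=\varepsilon^2$ costs $O(md\log(\kappa/\varepsilon^2))=O(mR)$ bits.

*Spectral criterion.* Here $t^*=\varepsilon^{-2}$. If $d\ge t^*$, Theorem 3 and Lemma 6, applied with accuracy $c\varepsilon$, give $O(mt^*\log\kappa)$ bits.

If $d<t^*$, put $\eta=d/t^*$ and proceed in three steps.

1. By Theorem 3 and Lemma 6 with a small constant accuracy, $\mathcal F$ splits into $2^{O(m\log\kappa)}$ classes in which any two Laplacians satisfy $L'\preceq2L$. Name the class of $G$.
2. Apply Lemma 5 to this class with parameter $\eta^2$, and name a nearby net graph $G_0$. This costs $O(md\log(\kappa/\eta))$ bits. Its Laplacian satisfies $L_0\preceq2L$.
3. Let $F_+=G\setminus G_0$ and $F_-=G_0\setminus G$. By Lemma 2, the total leverage of $F_+$ in $G$, and that of $F_-$ in $G_0$, is at most $(\eta^2mt\cdot8m/t)^{1/2}\le3\eta m$. Run Algorithm 1 independently on $(G,F_+)$ and $(G_0,F_-)$, with accuracy $c\varepsilon$ and $\tau=\min(m,3\eta m)\ge1$. Output $L_0+\hat L_{F_+}-\hat L_{F_-}$.

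With probability at least $1/4$, the error lies between $\pm4c\varepsilon(L+L_0)$, hence between $\pm12c\varepsilon L$, and Step 3 uses

$$O\big(\eta m\varepsilon^{-2}\log(\kappa/\eta)\big)=O\big(md\log(\kappa t^*/d)\big)$$

bits. Lemma 6 makes the scheme deterministic. This proves all the upper bounds in Theorem 1. □

TABLE 2. Bits per Point, up to Constants (Free Order, $m\ge td2^\delta$)

| Method | Criterion | Space |
|---|---|---|
| Neighbor lists | Exact | $t\log(m/t)$ |
| Sign patterns [10] | Exact | $d\log m$ |
| Sparsifier [13], [15] | Spectral | $\varepsilon^{-2}\log m$ |
| Theorem 1 | Exact | $\min(d,t)\,(\delta+\log\max(d,t))$ |
| Theorem 1 | Spectral, $t\ge\varepsilon^{-2}$ | $\min(d,\varepsilon^{-2})\,(\delta+\log\max(d,\varepsilon^{-2}))$ |

**Remarks.** A spectral approximation preserves the degrees within $1\pm\varepsilon$. It therefore preserves every normalized cut and, by the Courant–Fischer theorem, every eigenvalue of the normalized Laplacian within $1\pm O(\varepsilon)$.

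When $d\ge t\gg\varepsilon^{-2}$, Theorem 1(a) shows that a small Frobenius error costs as much as exact storage, while the spectral criterion replaces $t$ by $\varepsilon^{-2}$. This is consistent with the observation in [1] that clustering survives a large Frobenius error.

### 4.4 Time Complexity

We count real arithmetic operations. The partition and the prior take polynomial time. In Step 4 of Algorithm 1, the search can stop once $z_N\min q'$ exceeds the best score seen. Since $\min q'\ge m^{-O(1)}$, encoding takes expected polynomial time for $1/\varepsilon\le m$.

With random access to the shared bits, the decoder makes one draw from $q'$ per round. It can therefore multiply by $\hat L$ directly from the code, without building an edge list.

Lemmas 5 and 6 are counting arguments. We do not claim efficient algorithms for the bounds that use them.

## 5 Lower Bounds

### 5.1 Dataset Descriptions

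**Parameters.** Let $c$ be a small absolute constant, and let $C_0$ be large in terms of $c$. Put

$$K=\Big\lfloor\min\Big\{\frac m{8t},\ \max\Big(\frac d2,\ 2^{c\delta}\Big)\Big\}\Big\rfloor,\qquad\nu=\lfloor cs\rfloor.$$

Then $K\ge16$ and $\log K=\Omega(\log\kappa)$. For the exact, Frobenius and spectral criteria respectively, let

$$\beta=1,\qquad\beta=\lceil64\varepsilon^2t/\nu\rceil,\qquad\beta=\lceil32\varepsilon t/\sqrt\nu\,\rceil.$$

In each case $\nu\beta\le t/2$. In the last case this uses $s\le\varepsilon^{-2}$. Set

$$\alpha=\lfloor t/(2\nu\beta)\rfloor,\qquad t_0=\nu\alpha\beta\in[t/4,t/2],\qquad Q=K\alpha.$$

Up to constants, $\alpha$ is at least $t/s$, $\min(t/s,\varepsilon^{-2})$ and $\min(t/s,1/(\varepsilon\sqrt s))$ in the three cases. Each of these is at least $\sqrt{t^*/s}$. Hence

$$\nu\log Q=\Omega(R).\tag{7}$$

**One gadget.** Place $Kt_0$ *base points* on a circle of radius $1/10$ about the origin. Space them almost equally, but without ties in distance.

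In an orthogonal subspace of dimension $\lfloor d/2\rfloor$, choose $K$ centers as follows.

- If $K\le d/2$, take orthogonal vectors of lengths $4,4^2,\dots,4^K$.
- Otherwise $K\le2^{c\delta}\le2^{4cd}$. Take unit vectors with pairwise inner products at most $1/4$. Normalized random sign vectors have this property with positive probability.

In both cases, each center is closer to the base points than to any other center. Replace each center by a group of $t+1-t_0$ *queries* on a very short radial segment.

The neighbors of a base point are all base points. The neighbors of a query are its $t-t_0$ group mates and $t_0$ base points. At this stage all base points are tied for that role.

**The chain.** Let $n_0=K(t+1)+1\le m/4$. Take $\lfloor m/n_0\rfloor-1$ gadgets, and reserve one *connector* point for each. Put the remaining points, between $n_0$ and $2n_0$ of them, into a last gadget consisting only of a base circle. At least $m/4$ of all points are queries.

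Translate the gadgets to equally spaced positions along a generic direction, with a very large spacing $D$. Between consecutive gadgets, place a connector at the midpoint of their two facing extreme points in that direction. For large $D$, these are its two nearest neighbors. Move each connector slightly to remove ties. All edges at a connector are then outgoing, and they reach both adjacent gadgets and no others.

**Doubling dimension.** We check each kind of subset.

- A subset of one group or one base lies on a line or a circle, so $O(1)$ sets of half the diameter cover it.
- A subset of one gadget that meets two parts is covered by the $K+1$ parts when the centers are unit vectors. For orthogonal centers, let $g$ be the last group it meets. Its diameter is at least $4^g$, so three sets suffice: group $g$, group $g-1$, and the rest.
- Any other subset with two or more points has diameter at least $D/3$ and lies within $o(D)$ of a line, so $O(1)$ sets suffice.

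A sufficiently small perturbation at most doubles the doubling dimension. So the dimension stays at most $\delta$ when $c$ is small and $C_0$ is large.

**Breaking the ties.** Divide the base points of each full gadget into $\nu Q$ blocks of size $\beta$, indexed by $(i,k)\in\{1,\dots,\nu\}\times\mathbb Z_Q$. Use $\nu$ further orthogonal planes, for which $\mathbb R^d$ has room. Move block $(i,k)$ by a tiny distance $\zeta$ in plane $i$, at angle $2\pi k/Q$.

Each query chooses, for every $i$, one of the $Q$ cyclic arcs of $\alpha$ consecutive indices. Move the query by $\zeta$ in each plane $i$, toward the middle of its chosen arc.

The squared distance from the query to a point of block $(i,k)$ is now $-2\zeta^2\cos\phi$ plus a term independent of that point. Here $\phi$ is the angle between the two displacements in plane $i$. So the query's $t_0$ base neighbors are exactly the points in its chosen arcs. For small $\zeta$, nothing else changes.

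We obtain a connected $t$-NN graph $G_u$ for every word $u\in\mathbb Z_Q^n$, where $n\ge m\nu/4$ is the number of pairs (query, plane).

### 5.2 Results and Analysis

Say that a decoded matrix *serves* a word $u$ if it meets the criterion for $G_u$.

**Lemma 7.** *In fixed order, one matrix serves at most $Q^{n/2}$ words.*

*Proof.* Suppose it serves $u$ and $u'$. Let $B$ and $B'$ be their 0-1 query-by-block incidence matrices, and put $h=\|B-B'\|_F^2$. The two words differ in at most $h$ positions. We show that $h\le n/4$.

For the exact criterion, $h=0$. For the Frobenius criterion, $\beta h\le4\varepsilon^2mt$, so $h\le m\nu/16\le n/4$.

For the spectral criterion, $\pm(L-L')\preceq\varepsilon(L+L')$. By polarization, all vectors $y,z$ satisfy

$$|y^\top(L-L')z|\le\frac\varepsilon2\big(y^\top(L+L')y+z^\top(L+L')z\big).$$

For each block, take $z$ to be its indicator. Take $y$ to be $\xi>0$ times the corresponding column of $B-B'$, supported on the queries. A query is incident to at most $2t$ edges, so $y^\top(L+L')y\le8t\|y\|^2$. The terms $z^\top(L+L')z$ sum to at most $4mt$. Summing over all blocks gives

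$$\xi\beta h\le4\varepsilon t\xi^2h+2\varepsilon mt.$$

With $\xi=\beta/(8\varepsilon t)$, we get $h\le32\varepsilon^2t^2m/\beta^2\le m\nu/32\le n/4$.

The served words therefore lie in a Hamming ball of radius $n/4$, which has at most $2^nQ^{n/4}\le Q^{n/2}$ elements. □

**Proof of the lower bound in Theorem 1(a).** By Lemma 7, at least $Q^{n/2}$ strings are needed. By Eq. (7), this requires $\Omega(mR)$ bits.

For the term $m\log(m/t)$, place $k=\lfloor m/(t+1)\rfloor-1$ well separated clusters of $t+1$ points on a line. Put the leftover points in one more cluster. In each of the $k$ clusters, fix the labels of all but $\lfloor t/2\rfloor$ points. Assign the other $n'=k\lfloor t/2\rfloor\ge m/4$ labels by $\lfloor t/2\rfloor$ permutations of the clusters. This gives at least $(k/3)^{n'}$ assignments.

An exact or spectral approximation determines the connected components, so it serves at most one assignment. For the Frobenius criterion, moving a label changes at least $t$ entries of its row. Two assignments served by one matrix thus differ in at most $4\varepsilon^2m\le n'/4$ labels. So one matrix serves at most $2^{n'}k^{n'/4}$ assignments, and $\Omega(m\log(m/t))$ bits are needed.

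The larger of the two bounds is at least half their sum. □

**Proof of the lower bound in Theorem 1(b).** Consider the exact or spectral criterion. Fix a decoded matrix, and a word $u$ that it serves under some numbering. Any other word $u'$ that it serves, under its own numbering, gives a bijection from the nodes of $G_u$ to those of $G_{u'}$ under which $L_{u'}\succeq L_u/2$.

Adjacent nodes of $G_u$ have effective resistance at most 1. Their images therefore have resistance at most 2. Each connector lying strictly between the images supplies a separating cut of at most $t$ edges, and these cuts are disjoint. By the Nash-Williams inequality, each such cut contributes at least $1/t$ to the resistance. So at most $2t$ connectors lie between the images.

Given the image of one node, the image of an adjacent node thus has $O(Kt^2)$ possibilities, regardless of $u'$. Following a spanning tree of $G_u$, there are at most $m(CKt^2)^m$ possible bijections. Each accounts for at most $Q^{n/2}$ words, by Lemma 7.

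The number of bits is therefore at least

$$\frac n2\log Q-O(m\log(Kt))\ \ge\ \Omega(mR)-O(m\log t).$$

Here the $\log K$ term is absorbed because $Q\ge K$ and $\nu$ is large. The bound is $\Omega(mR)$ whenever $R\ge(C_0/4)\log t$.

For exact storage this condition always holds. Indeed, $s\ge C_0/4$, $\kappa\ge C_0$, and $s\log(\kappa t/s)$ increases in $s$ for $s\le t$. □

**Remarks.** The gadgets with orthogonal centers have doubling dimension $O(1)$, and yet they force the factor $\log d$. Low intrinsic dimension alone therefore does not make a $t$-NN graph compressible.

## 6 Conclusions

We answered the memory question raised in [1] with matching upper and lower bounds. The exact, Frobenius and spectral criteria follow one formula and differ only in the effective number of neighbors $t^*$. The upper bounds combine a multiscale partition of $O(m)$ bits with a sparsifier whose potential function also controls its code length.

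Three questions remain open. The first is whether the optimal rate can be reached in polynomial time when $d<t^*$. The second is the free-order optimum for the Frobenius criterion, and for the spectral criterion when $\log t$ is large compared with $R$. The third is a tight formula for Gaussian-weighted graphs, for which Theorem 3 gives only an upper bound.
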